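# A Short Proof of the Monotonicity Map for Behaviorally Correct Learning from Informants

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is shown which numbers belong to a recursively enumerable language and which do not. It identifies the language in the behaviorally correct sense if almost all of its hypotheses enumerate it. Mohrin mapped the monotonicity restrictions in this setting. Weak monotonicity costs no learning power, while the classic, dual and combined forms of monotonicity and strong monotonicity form a strict hierarchy. Under each of these restrictions, learners can be taken to be total, set-driven and globally consistent.

We give a shorter, self-contained proof of this map. For its most involved part, weak monotonicity, we replace a recursively defined learner by an explicit union, whose convergence needs only one counterexample per early hypothesis. The remaining parts follow by tracking which numbers a hypothesis gets wrong. The only external result used is the s-m-n theorem.

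## 1 Introduction

In *inductive inference*, which goes back to Gold [Gol67], a computable *learner* receives more and more data about a language and answers with a sequence of programs. An *informant* ($\mathbf{Inf}$) supplies both positive and negative data. *Behaviorally correct* learning ($\mathbf{Bc}$, see Case and Smith [CS83]) asks that all but finitely many of the programs enumerate the language. *Monotonicity restrictions* limit how a later hypothesis may differ from an earlier one.

The main result of Mohrin [Moh22] is a map of these restrictions, given in Figure 1.1 of that thesis. We write $[\delta]$ for $[\mathbf{InfG}\delta\mathbf{Bc}]$, the collection of classes that are $\mathbf{Bc}$-learnable from informants under the restriction $\delta$. All notation is defined in Section 2.

**Theorem 1.1 ([Moh22]).**

(a) We have $[\mathbf T]=[\mathbf{WMon}]=[\tau(\mathbf{Cons})\mathbf{InfGWMonBc}]$.

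(b) The collections $[\mathbf{SMon}]$ and $[\mathbf{SMon}^d]$ are incomparable, and so are $[\mathbf{Mon}]$ and $[\mathbf{Mon}^d]$.

(c) For $\gamma\in\{\mathbf{SMon},\mathbf{SMon}^d\}$ and $\delta\in\{\mathbf{Mon},\mathbf{Mon}^d\}$, we have
$$[\mathbf{SMon}^{\&}]\subsetneq[\gamma]\subsetneq[\mathbf{Mon}^{\&}]\subsetneq[\delta]\subsetneq[\mathbf T].$$

(d) For each of the eight restrictions $\delta$ in this map, we have $[\delta]=[\mathcal R\tau(\mathbf{Cons})\mathbf{InfSd}\delta\mathbf{Bc}]$.

### 1.1 Contributions

We prove all of Theorem 1.1. The main simplification concerns part (a), which is Theorem 5.1 of [Moh22].

The original proof first invokes a normal form theorem to make the given learner $h$ total. It then defines a learner $g$ recursively, by merging the current hypothesis of $h$ with the consistent enumeration stages of the earlier hypotheses *of $g$ itself*. An early error can thus be copied into any number of later programs, each with its own order of enumeration. Showing that all copies disappear takes five successive time thresholds.

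We make two changes.

- **We merge only hypotheses of $h$.** All errors then come from finitely many fixed enumerations, and one counterexample cuts off each of them before its first error.
- **We test only against negative data.** A union passes this test exactly if all of its members do. This gives weak monotonicity without any reference to earlier outputs of $g$.

The resulting learner is also total and set-driven, and it is consistent and weakly monotonic on every informant (see Theorem 4.1). No normal form theorem is needed.

The rest of the map becomes shorter as well.

- One table describes the six other monotonicity restrictions in terms of errors and gives all inclusions (see Lemma 3.2).
- Two classes, the finite sets with and without $\mathbb N$, give all four separations by complementation (see Theorem 4.5).
- One identity replaces the case distinction in the proof that consistency can be added (see Theorem 5.1).

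### 1.2 Related work

The closest work is Mohrin [Moh22], which contains the only earlier proof of Theorem 1.1 that we know of. From it we keep the idea of stopping an enumeration when it contradicts the data, and the patching of hypotheses in Section 5. Merging earlier programs while discarding refuted ones is also familiar from amalgamation arguments in function learning, as in Case and Smith [CS83].

Our constructions incorporate two further known devices. Aschenbach et al. [AKS18] obtain set-driven learners by extracting a prefix of the canonical informant from the data. They also prove that weak monotonicity does not restrict explanatory learning from informants. Kötzing et al. [KSS17] obtain total learners for semantic criteria by running the old learner inside the new hypothesis.

The hierarchy originates in the work of Lange and Zeugmann [LZ94] on indexed families. Our lower bounds follow their pattern, as adapted in [Moh22], of forcing a learner through two or three languages. The symmetry under complementation is implicit in the definition of the dual restrictions [LZK96]. Our two classes and their learners are standard. Both occur in [Moh22], where the second is used for a result on cautiousness.

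## 2 Preliminaries

Let $W_e$ be the $e$-th recursively enumerable subset of $\mathbb N=\{0,1,\dots\}$. These sets are the *languages*. Let $W_e^t$ be the finite part of $W_e$ enumerated within $t$ steps. We write $\overline L=\mathbb N\setminus L$, and $I[n]$ for the first $n$ entries of a sequence $I$.

We use the s-m-n theorem in the following form [Rog87]. If a set $S_D$ is recursively enumerable uniformly in a finite object $D$, then there is a total computable $g$ with $W_{g(D)}=S_D$ for all $D$.

### 2.1 Informants

For a set or sequence $D$ of pairs from $\mathbb N\times\{0,1\}$, let $\mathrm{pos}(D)$ and $\mathrm{neg}(D)$ be the sets of numbers that occur with label $1$ and $0$, respectively. Their union is $\mathrm{outline}(D)$.

An *informant* for $L\subseteq\mathbb N$ is an infinite sequence $I$ with $\mathrm{pos}(I)=L$ and $\mathrm{neg}(I)=\overline L$. The *canonical* informant $\hat I_L$ labels $0,1,2,\dots$ in this order. Whenever an informant $I$ is fixed, $D_n$ denotes the set of pairs in $I[n]$.

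### 2.2 Interaction operators

A *learner* is a partial computable function $h$. At time $n$, a full-information learner ($\mathbf G$) conjectures $H_n=W_{h(I[n])}$, and a set-driven learner ($\mathbf{Sd}$) conjectures $H_n=W_{h(D_n)}$. Every set-driven learner can be viewed as a full-information learner.

When we simulate a learner $h$, we read $W_{h(\sigma)}$ as $\emptyset$ if $h(\sigma)$ diverges. Likewise, we read $W^t_{h(\sigma)}$ as $\emptyset$ if $h(\sigma)$ does not halt within $t$ steps. The finite sets $W^t_{h(\sigma)}$ are then computable from $\sigma$ and $t$, increase with $t$, and have union $W_{h(\sigma)}$.

### 2.3 Learning restrictions

Let $(H_n)$ be the sequence of sets conjectured on an informant for $L$. It satisfies $\mathbf{Bc}$ if $H_n=L$ for almost all $n$. A set is *consistent* with $D$ if it contains $\mathrm{pos}(D)$ and is disjoint from $\mathrm{neg}(D)$.

Each of the following restrictions requires that all hypotheses are defined and that its condition holds for all $m\le n$. The monotonicity restrictions are due to Jantke [Jan91], Wiehagen [Wie90] and Lange et al. [LZK96].

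| Restriction | Condition |
|---|---|
| $\mathbf{Cons}$ | $H_n$ is consistent with $D_n$ |
| $\mathbf{WMon}$ | if $H_m$ is consistent with $D_n$, then $H_m\subseteq H_n$ |
| $\mathbf{Mon}$ | $H_m\cap L\subseteq H_n\cap L$ |
| $\mathbf{Mon}^d$ | $\overline{H_m}\cap\overline L\subseteq\overline{H_n}\cap\overline L$ |
| $\mathbf{SMon}$ | $H_m\subseteq H_n$ |
| $\mathbf{SMon}^d$ | $H_m\supseteq H_n$ |

The combined restrictions $\mathbf{Mon}^{\&}$ and $\mathbf{SMon}^{\&}$ are the conjunctions of the respective classic and dual variants. The restriction $\mathbf T$ is always true.

For $\beta\in\{\mathbf G,\mathbf{Sd}\}$, a class of languages lies in $[\mathbf{Inf}\beta\delta\mathbf{Bc}]$ if some $\beta$-learner satisfies $\delta$ and $\mathbf{Bc}$ on every informant for every language in the class. The prefix $\mathcal R$ requires the learner to be total. The prefix $\tau(\alpha)$ requires it to satisfy $\alpha$ *globally*, that is, on all informants for all sets.

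## 3 General observations

We first recall how to read canonical prefixes off a finite data set $D$, as in [AKS18]. Let $\ell(D)$ be the least number outside $\mathrm{outline}(D)$. For $k\le\ell(D)$, let $D|k=\hat I_{\mathrm{pos}(D)}[k]$.

**Lemma 3.1.** On any informant for $L$, the sequence $\ell(D_n)$ is non-decreasing and unbounded, and $D_n|k=\hat I_L[k]$ for all $k\le\ell(D_n)$.

*Proof.* The sets $\mathrm{outline}(D_n)$ increase and exhaust $\mathbb N$. Every number below $\ell(D_n)$ occurs in $D_n$, and only with its correct label. ∎

Next, we describe restrictions by the errors they permit. For arbitrary sets $H_n$ and a target $L$, the *missing* and the *extra* elements are
$$M_n=L\setminus H_n\qquad\text{and}\qquad X_n=H_n\setminus L.$$
Thus $\mathbf{Bc}$ says that both are eventually empty. We call a sequence of sets *shrinking* if each term contains the next.

**Lemma 3.2.** For sequences satisfying $\mathbf{Bc}$, each restriction below is equivalent to the conditions in its row.

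| | $(M_n)$ | $(X_n)$ |
|---|---|---|
| $\mathbf{Mon}$ | shrinking | no condition |
| $\mathbf{Mon}^d$ | no condition | shrinking |
| $\mathbf{Mon}^{\&}$ | shrinking | shrinking |
| $\mathbf{SMon}$ | shrinking | always empty |
| $\mathbf{SMon}^d$ | always empty | shrinking |
| $\mathbf{SMon}^{\&}$ | always empty | always empty |

*Proof.* The first two rows are the definitions after taking complements within $L$ and $\overline L$, respectively. We have $H_m\subseteq H_n$ if and only if $M_m\supseteq M_n$ and $X_m\subseteq X_n$. An increasing sequence that is eventually empty is always empty, which gives the row for $\mathbf{SMon}$. Reversing the inclusions gives the row for $\mathbf{SMon}^d$. The other two rows are conjunctions. ∎

The table is symmetric under complementation. Since complements of languages need not be enumerable, we state this without computability. A *strategy* is any function $f$ from finite data sequences to subsets of $\mathbb N$. It conjectures $H_n=f(I[n])$, and learning is defined as before. Every $\mathbf G$-learner $h$ gives a strategy $\sigma\mapsto W_{h(\sigma)}$.

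Let $\sigma^*$ be $\sigma$ with all labels flipped, and put
$$f^*(\sigma)=\overline{f(\sigma^*)},\qquad \mathcal L^*=\{\overline L\mid L\in\mathcal L\}.$$

**Lemma 3.3.** Let $\{\delta,\delta'\}$ be $\{\mathbf{Mon},\mathbf{Mon}^d\}$ or $\{\mathbf{SMon},\mathbf{SMon}^d\}$. A strategy $f$ $\delta\mathbf{Bc}$-learns $\mathcal L$ if and only if $f^*$ $\delta'\mathbf{Bc}$-learns $\mathcal L^*$.

*Proof.* The map $I\mapsto I^*$ is a bijection from the informants for $L$ to those for $\overline L$. The missing elements of $f$ on $I$ are the extra elements of $f^*$ on $I^*$, and vice versa. Now apply Lemma 3.2. ∎

## 4 Monotonicity

We begin with weak monotonicity, for which we need only Lemma 3.1. We then separate the classic from the dual variants and assemble the hierarchy.

**Theorem 4.1.** For every $\mathbf G$-learner $h$ there is a total set-driven learner $g$ with the following properties.

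1. On every informant, $g$ is consistent and weakly monotonic.
2. If $h$ $\mathbf{Bc}$-learns $L$ from $\hat I_L$, then $g$ $\mathbf{Bc}$-learns $L$ from every informant for $L$.

*Proof.* For a finite data set $D$, let
$$\mathcal S(D)=\bigl\{\,W^t_{h(D|k)}\ \bigm|\ k\le\ell(D),\ t\in\mathbb N,\ W^t_{h(D|k)}\cap\mathrm{neg}(D)=\emptyset\,\bigr\}.$$
The condition on $(k,t)$ is decidable. By s-m-n, there is a total computable $g$ with
$$W_{g(D)}=\mathrm{pos}(D)\cup\bigcup\mathcal S(D).$$
Intuitively, $g$ runs all hypotheses of $h$ so far, and stops each one just before it would produce a known negative example.

Fix an informant for any set $L$, and write $A_k^t=W^t_{h(\hat I_L[k])}$ and $A_k=\bigcup_t A_k^t$. By Lemma 3.1, $\mathcal S(D_n)$ consists of those $A_k^t$ with $k\le\ell(D_n)$ that avoid $\mathrm{neg}(D_n)$.

**Consistency.** By construction, $W_{g(D_n)}$ contains $\mathrm{pos}(D_n)$ and avoids $\mathrm{neg}(D_n)$.

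**Weak monotonicity.** Let $m\le n$, and let $W_{g(D_m)}$ be consistent with $D_n$. Every member of $\mathcal S(D_m)$ is a subset of $W_{g(D_m)}$, so it avoids $\mathrm{neg}(D_n)$. As $\ell(D_m)\le\ell(D_n)$, it belongs to $\mathcal S(D_n)$. Together with $\mathrm{pos}(D_m)\subseteq\mathrm{pos}(D_n)$, this gives $W_{g(D_m)}\subseteq W_{g(D_n)}$.

**Convergence.** Suppose that $A_k=L$ for all $k\ge k_0$. For each of the finitely many $k$ with $A_k\not\subseteq L$, take the least $t$ with $A_k^t\not\subseteq L$ and pick $x_k\in A_k^t\setminus L$. Since stages increase, every stage of $A_k$ that is not a subset of $L$ contains $x_k$.

For almost all $n$, all the $x_k$ lie in $\mathrm{neg}(D_n)$, and $\ell(D_n)\ge k_0$. By the first condition, every member of $\mathcal S(D_n)$ is a subset of $L$. By the second, $\mathcal S(D_n)$ contains every stage of $A_{k_0}=L$. Hence $W_{g(D_n)}=L$. ∎

**Corollary 4.2.** We have $[\mathbf{InfGBc}]=[\mathcal R\tau(\mathbf{Cons}\,\mathbf{WMon})\mathbf{InfSdBc}]$. In particular, Theorem 1.1(a) holds, and so does Theorem 1.1(d) for $\mathbf T$ and $\mathbf{WMon}$.

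*Proof.* Theorem 4.1 gives the inclusion from left to right, and the other is immediate. All collections in the stated parts of Theorem 1.1 lie between these two. ∎

### 4.1 Separating classic and dual variants

Let $\mathcal F$ be the class of finite subsets of $\mathbb N$.

**Lemma 4.3.** The strategy $f_1(\sigma)=\mathrm{pos}(\sigma)$ $\mathbf{SMonBc}$-learns $\mathcal F$. No strategy $\mathbf{SMon}^d\mathbf{Bc}$-learns $\mathcal F$.

*Proof.* The positive data increase and eventually equal any finite target, which proves the first claim.

A strategy that learns $\mathcal F$ conjectures $\emptyset$ on some $\hat I_\emptyset[n]$. This is also a prefix of $\hat I_{\{n\}}$, where the conjecture misses $n$. By Lemma 3.2, $\mathbf{SMon}^d$ fails. ∎

**Lemma 4.4.** The class $\mathcal F\cup\{\mathbb N\}$ is $\mathbf{Mon}^d\mathbf{Bc}$-learned by the strategy
$$f_2(\sigma)=\begin{cases}\mathbb N,&\text{if }\mathrm{neg}(\sigma)=\emptyset,\\ \mathrm{pos}(\sigma),&\text{otherwise.}\end{cases}$$
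No strategy $\mathbf{MonBc}$-learns this class.

*Proof.* The strategy $f_2$ is always correct on $\mathbb N$ and eventually correct on finite sets. Its set of extra elements is $\overline L$ until the first negative example and empty afterwards. So it satisfies $\mathbf{Mon}^d$.

Now let $f$ $\mathbf{Bc}$-learn the class. Choose $m$ with $f(\hat I_{\mathbb N}[m])=\mathbb N$, and put $F=\{x\mid x<m\}$. Choose $n>m$ with $f(\hat I_F[n])=F$. Both sequences are prefixes of the canonical informant for $F\cup\{n\}$. On this informant, $f$ includes the correct element $n$ at time $m$ and omits it at time $n$. So $\mathbf{Mon}$ fails. ∎

A passing remark of Khazraei et al. [KKS20] lists $\mathbf{Mon}$ among the restrictions under which this class is learnable from canonical informants. The proof above excludes this for the definition of $\mathbf{Mon}$ used here and in [Moh22].

**Theorem 4.5.** The collections $[\mathbf{SMon}]$ and $[\mathbf{SMon}^d]$ are incomparable, and so are $[\mathbf{Mon}]$ and $[\mathbf{Mon}^d]$.

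*Proof.* Membership in $f_1(\sigma)$ and $f_2(\sigma)$ is decidable uniformly in $\sigma$. By s-m-n, the strategies $f_1$, $f_1^*$, $f_2$ and $f_2^*$ therefore all come from learners. The negative statements of Lemmas 4.3 and 4.4 hold for all strategies, so Lemma 3.3 transfers both halves of each lemma. We obtain
$$\begin{aligned}
\mathcal F&\in[\mathbf{SMon}]\setminus[\mathbf{SMon}^d], &\qquad \mathcal F^*&\in[\mathbf{SMon}^d]\setminus[\mathbf{SMon}],\\
\mathcal F\cup\{\mathbb N\}&\in[\mathbf{Mon}^d]\setminus[\mathbf{Mon}], & \mathcal F^*\cup\{\emptyset\}&\in[\mathbf{Mon}]\setminus[\mathbf{Mon}^d].
\end{aligned}$$
This proves the claim, which is Theorem 1.1(b). ∎

### 4.2 Completing the hierarchy

**Corollary 4.6.** The proper inclusions of Theorem 1.1(c) hold.

*Proof.* The inclusions can be read off Lemma 3.2. Each of them compares a member of an incomparable pair from Theorem 4.5 with a common upper or lower bound of that pair. Such a bound cannot equal either member. ∎

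## 5 Consistency

It remains to prove Theorem 1.1(d) for the six restrictions of Lemma 3.2. We patch the data into the hypotheses as in [Moh22]. Patching removes exactly the errors on numbers already seen, which lets us treat all six restrictions together.

**Theorem 5.1.** For every restriction $\delta$ in Lemma 3.2, we have $[\mathbf{InfG}\delta\mathbf{Bc}]=[\mathcal R\tau(\mathbf{Cons})\mathbf{InfSd}\delta\mathbf{Bc}]$.

*Proof.* Only the inclusion from left to right needs proof. Let $h$ be a $\mathbf G$-learner that $\delta\mathbf{Bc}$-learns $\mathcal L$. By s-m-n, there is a total computable $g$ with
$$W_{g(D)}=\mathrm{pos}(D)\cup\bigl(W_{h(D|\ell(D))}\setminus\mathrm{neg}(D)\bigr).$$
This learner is set-driven and globally consistent.

Let $L\in\mathcal L$, and let $M_k$ and $X_k$ be the missing and extra elements of $h$ on $\hat I_L$. By Lemma 3.1, on any informant for $L$, the missing and extra elements of $g$ at time $n$ are
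$$M_{\ell(D_n)}\setminus\mathrm{outline}(D_n)\qquad\text{and}\qquad X_{\ell(D_n)}\setminus\mathrm{outline}(D_n).$$
Here $\ell(D_n)$ is non-decreasing and unbounded, and $\mathrm{outline}(D_n)$ increases. So each of the properties "shrinking", "always empty" and "eventually empty" passes from an error sequence of $h$ to the corresponding one of $g$. Hence $g$ satisfies $\mathbf{Bc}$ and, by Lemma 3.2, also $\delta$. ∎

This completes the proof of Theorem 1.1.

## 6 Further research

Dual and combined weak monotonicity are not part of the map, and we do not address the results or conjectures about them in [Moh22]. One might try to place the dual variant by complementing Theorem 4.1. However, complementation preserves strategies and need not preserve computable learners. This caused no difficulty in Theorem 4.5, where the hypotheses of our learners were uniformly decidable. For arbitrary recursively enumerable hypotheses, a further idea is needed.
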